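\documentclass[11pt]{scrartcl}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\fr}[1]{\mathsf{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Analytical LBISTA Converges Without False Positives
up to a Sharp Linear Sparsity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\itshape
Analytical LBISTA is an unfolded block thresholding network with a
pre-computed weight matrix. Hauffen, Jung and M\"ucke proved that it converges
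linearly and never activates a wrong block, under a coherence condition that
admits $O(\sqrt m)$ active blocks when $n$ blocks of length $d$ are observed
through $md$ measurements. We prove both conclusions for random signals with
about $pn$ active blocks whenever $m/n>2p-p^2$ and $d$ is at least of order
$\log n$. The dictionary is deterministic, and only has to satisfy an entrywise
condition on the projector onto its row space. The block norms may have any
bounded distribution, the noise may be adversarial, the rate does not depend on
the dimensions, and no parameter is trained. The threshold is sharp: for
$m/n<2p-p^2$, no dictionary, no tied weight matrix and no step sizes keep the
iterates near the signal if the thresholds stay above a noise floor. For an
explicit circular convolution, the guaranteed number of active blocks grows from
at most about $\sqrt n/2$ to $0.29\,n$.
\end{abstract}

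\section{Introduction}
This paper determines how many active blocks an unfolded block thresholding
network with a single weight matrix can handle. Unfolding goes back to Gregor
and LeCun \cite{GL}, who trained the iterations of ISTA as layers of a network.
Chen et al.\ \cite{CLWY} proved linear convergence for such networks, and Liu et
al.\ \cite{ALISTA} showed that the weights can be computed from the dictionary
alone. Fu et al.\ \cite{Fu} analyzed an unfolded network for block-sparse
signals. Hauffen, Jung and M\"ucke \cite{HJM} carried the analytical weights
over to block-sparse and multiple measurement vector (MMV) problems. Their main
theorem states that the resulting network, Analytical LBISTA, has no false
positive blocks in any layer and converges linearly down to the noise level.
These guarantees need the product of sparsity and coherence to be small, and the
same condition appears in the recent account of Melnyk and Neumayer \cite{MN}.
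It confines the sparsity to the square root of the number of measurements.

More is known for convex programs. Eldar and Rauhut \cite{ER} and Bajwa, Duarte
and Calderbank \cite{BDC} passed the square-root barrier for random signals and
deterministic dictionaries, without sharp constants. For Gaussian matrices
Stojnic \cite{Stojnic} computed the recovery threshold of
$\ell_{2,1}$-minimization. Its limit for long blocks, $m/n=2p-p^2$, is also the
curve found by Donoho, Johnstone and Montanari \cite{DJM} for message passing
with block soft thresholding. Monajemi et al.\ \cite{MJGD} observed Gaussian
phase transitions for deterministic matrices, and a criterion for this behavior
of basis pursuit is given in \cite{Proj}. The work closest to ours is that of
Dudeja, Sen and Lu \cite{DSL}, who proved that proximal gradient iterates behave
universally over a class of nearly deterministic matrices; see also Gorini et
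al.\ \cite{GJKP}. The theorem in \cite{DSL} describes averages over the
coordinates for a fixed number of iterations. The conclusion of \cite{HJM}
concerns every single block in every layer. It follows neither from such
averages nor from the success of a convex program.

We show that this conclusion holds all the way up to the curve $m/n=2p-p^2$, for
deterministic dictionaries, random signals and blocks of logarithmic length
(Theorem~\ref{thm:upper}). We also show that no tied weight matrix gives a stable
network beyond this curve, whatever the dictionary (Theorem~\ref{thm:lower}).

\subsection{Block Sparsity}
We observe
\[
y=Dx^*+\epsilon,\qquad D\in\R^{n_y\times nd},\qquad \rank D=md,\qquad n\ge2 .
\]
Usually $n_y=md$, but we also allow redundant rows. A vector $x\in\R^{nd}$
consists of blocks $x[1],\dots,x[n]\in\R^d$, and
$\supp_b(x)=\{i:x[i]\ne0\}$. We write $D[i]\in\R^{n_y\times d}$ for the
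corresponding columns of $D$, and $X[i,j]\in\R^{d\times d}$ for the blocks of
$X\in\R^{nd\times nd}$. The symbol $\|\cdot\|$ denotes the Euclidean or the
operator norm, $\|\cdot\|_F$ the Frobenius norm, and $D^+$ the Moore--Penrose
inverse. Throughout, $\bS=\supp_b(x^*)$.

\subsection{Multiple Measurement Vector Problems}
If $d$ vectors in $\R^n$ with a common support are measured by one matrix $K$,
we collect their $i$th entries in the block $x^*[i]$. This gives the model above
with $D=K\otimes I_d$. Our results cover this case, but they do not require a
Kronecker structure.

\section{Deep Unfolding and Learned BISTA}
Block soft thresholding is the map $\eta_\alpha$ that replaces each block $z$ by
$(1-\alpha/\|z\|)_+z$. The tied network LBISTA-CP of depth $L$ is
\begin{equation}\label{eq:net}
x^{(0)}=0,\qquad
x^{(k+1)}=\eta_{\alpha^{(k)}}\Big(x^{(k)}-\gamma^{(k)}B^T\big(Dx^{(k)}-y\big)\Big),
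\qquad 0\le k<L .
\end{equation}
In Analytical LBISTA the matrix $B$ is not learned. Let
\[
\tilde\mu=\min\Big\{\max_{i\ne j}\|B[i]^TD[j]\|\ :\ B[i]^TD[i]=I_d
\text{ for all }i\Big\},
\]
which is $d\tilde\mu_b(D)$ in the notation of \cite{HJM}. Theorem~1 of
\cite{HJM} takes a minimizer $B$, signals with at most $s$ active blocks of norm
at most $M$, and noise with $\|\epsilon\|\le\sigma$. If $(2s-1)\tilde\mu<1$, then
suitable thresholds, all bounded below by a multiple of $\sigma$, give
$\supp_b(x^{(k)})\subset\bS$. The error bound decays geometrically, at best with
the factor $(2s-1)\tilde\mu$, to a level proportional to $\sigma$.

The matrix $G=B^TD$ satisfies
$(nd)^2=(\tr G)^2\le md\,\|G\|_F^2\le md\cdot nd\,(1+(n-1)\tilde\mu^2)$. This is
the Welch bound, and it shows that the hypothesis of that theorem forces
\begin{equation}\label{eq:welch}
s<\frac12\Big(1+\sqrt{\frac{m(n-1)}{n-m}}\Big)
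\end{equation}
for every dictionary and every block length.

The weight that is computed in practice in \cite{ALISTA,HJM} minimizes
$\|B^TD\|_F$ under the same constraints. We use this weight in the form
\begin{equation}\label{eq:B}
B^T=\Lambda^{-1}D^+,\qquad P=D^+D,\qquad
\Lambda=\operatorname{diag}\big(P[1,1],\dots,P[n,n]\big),
\end{equation}
see Section~\ref{sec:weights}. Here $P$ is the orthogonal projector onto the row
space of $D$.

\section{Analytical LBISTA at Linear Sparsity}
\subsection{Upper Bound}
We replace the worst-case signal class by a random one. It is of the kind used
for the lower bound in \cite[Assumption~2]{HJM}, except that the distribution of
the block norms is arbitrary.

\begin{assumption}\label{as:signal}
The signal is $x^*[i]=r_iu_i$, where $r_1,\dots,r_n,u_1,\dots,u_n$ are
independent. Each $u_i$ is uniform on the unit sphere of $\R^d$. The amplitudes
$r_i$ have a common law $\nu$ on $[0,M]$ with $\nu((0,M])\le p$.
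\end{assumption}

The law $\nu$ may depend on $n$ and may be spread over any number of scales. The
network does not know it. Our condition on the dictionary is a block version of
the entrywise conditions used in \cite{DSL,Kunisky}.

\begin{definition}
The dictionary $D$ is $(\tau,\mu)$-flat if $\|P[i,i]-\tau I_d\|\le\mu$ and
$\|P[i,j]\|\le\mu$ for all $i\neq j$.
\end{definition}

Taking traces gives $|m/n-\tau|\le\mu$. Since $B[i]^TD[j]=P[i,i]^{-1}P[i,j]$,
flatness says that all blocks have about the same leverage and that the weight
\eqref{eq:B} has cross coherence at most about $\mu/\tau$. It can be checked in
polynomial time.

\begin{theorem}\label{thm:upper}
Let $0<p<1$ and $2p-p^2<\tau<1$. There are constants $\rho\in(0,1)$ and
$C_1,C_2>0$, depending only on $p$ and $\tau$, with the following property. Put
$N=ndL$, and let $D$ be $(\tau,\mu)$-flat with
\begin{equation}\label{eq:hyp}
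d\ge C_2\log N,\qquad \mu\le\exp\big(-C_2(\log\log N)^2\big).
\end{equation}
Let $x^*$ satisfy Assumption~\ref{as:signal}, and run \eqref{eq:net} with the
weight \eqref{eq:B} and
\[
\gamma^{(k)}=\tau,\qquad \alpha^{(k)}=M\rho^k+C_1\|B\|\sigma .
\]
Assume one of the following two conditions, both of which are void for
$\sigma=0$:
\begin{enumerate}
\item[(a)] the network ends when the noise level is reached, that is,
$M\rho^{L-1}\ge C_1\|B\|\sigma$;
\item[(b)] the non-zero amplitudes are almost surely at least $C_2\|B\|\sigma$.
\end{enumerate}
Then with probability at least $1-N^{-2}$, simultaneously for all $\epsilon$
with $\|\epsilon\|\le\sigma$ and all $k\le L$,
\begin{align}
\supp_b(x^{(k)})&\subset\supp_b(x^*),\label{eq:nofp}\\
\max_i\|x^{(k)}[i]-x^*[i]\|&\le C_1\big(M\rho^k+C_1\|B\|\sigma\big).
\label{eq:err}
\end{align}
\end{theorem}

The proof is given in Appendix~\ref{app:upper}, where $\rho$ and $C_1$ are
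explicit. Thus \eqref{eq:welch} is replaced by the condition
$p<1-\sqrt{1-\tau}$ on the fraction of active blocks. The coherence is no longer
multiplied by the sparsity: if $d$ and $L$ are polynomial in $n$, then
$\mu=n^{-c}$ is admissible for every $c>0$ and large $n$. The $\ell_2$-error is
at most $|\bS|^{1/2}$ times the bound \eqref{eq:err}, and every block whose norm
exceeds that bound is detected. Geometrically decreasing thresholds are a
standard device, see for instance Jiao, Jin and Lu \cite{JJL}.

A uniformly random support of fixed size $s\le pn$ is covered as well. Take
$\nu((0,M])=s/n$ and condition on $|\bS|=s$. This event has probability at least
$1/(n+1)$, so the failure probability remains below $1/N$.

The threshold enters the proof through the number
\begin{equation}\label{eq:Theta}
\Theta=\frac{p(1-\tau)}{(\tau-p)(1-p)},
\end{equation}
which for $\tau>p$ is less than one exactly if $\tau>2p-p^2$. We first run the
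network in a free probability space. There an energy inequality shows that the
squared interference on an inactive block never exceeds $\Theta$ times the
squared threshold by much, whatever the amplitudes. We then compare the real
network with this limit, block by block. The comparison error does not grow with
the depth, because each block is close to the threshold only during a bounded
number of layers.

\subsection{Lower Bound}
The next theorem needs no assumption on the dictionary apart from its rank. It
allows false positives, and it allows step sizes and thresholds that depend on
the signal.

\begin{theorem}\label{thm:lower}
Let $0<p<1$ and $0<\tau<2p-p^2$. There is $c=c(p,\tau)>0$ with the following
property. Let $d\ge1$, let $B,D\in\R^{n_y\times nd}$ be arbitrary with
$\rank D\le\tau nd$, and let $\epsilon=0$. Let $x^*$ satisfy
Assumption~\ref{as:signal} with $\nu=(1-p)\delta_0+p\delta_M$. Then with
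probability at least $1-1/(cn)$, the iterates \eqref{eq:net} satisfy
\[
\max_{k\le t\le L}\|x^{(t)}-x^*\|\ \ge\
c\sqrt n\,\min\Big\{M,\ \sum_{t=k}^{L-1}\alpha^{(t)}\Big\}
\]
simultaneously for all $k<L$, all $\gamma^{(t)}\in\R$ and all
$\alpha^{(t)}\ge0$.
\end{theorem}

The proof is given in Appendix~\ref{app:lower}. To compare the two theorems,
take this signal distribution and a network designed for a small noise level
$\sigma>0$. Its thresholds stay above a positive floor, both in \cite{HJM} and
in Theorem~\ref{thm:upper}, so they sum to at least $M$ over every long enough
run of layers. For $\tau>2p-p^2$, case (b) of Theorem~\ref{thm:upper} keeps the
error at $O(\sqrt n\|B\|\sigma)$ in all late layers. For $\tau<2p-p^2$, every
such run contains a layer with error at least $cM\sqrt n$, a fixed fraction of
$\|x^*\|$, however small $\sigma$ is. In this sense neither training the tied
weight nor redesigning the dictionary improves on the threshold of the
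analytical weight.

\section{Computing the Analytical Weight Matrix}\label{sec:weights}
\subsection{Closed Form}
A closed form for the Frobenius minimizer is given in \cite[Theorem~3]{HJM}. We
check that \eqref{eq:B} solves the same problem when $\Lambda$ is invertible.
The matrix $V=D^TB[i]$ ranges over all $nd\times d$ matrices with $PV=V$. For
these the constraint reads $P[i]^TV=I_d$, where $P[i]$ is the $i$th block column
of $P$. As $P[i]^TP[i]=P[i,i]$, the solution of least Frobenius norm is
$V=P[i]P[i,i]^{-1}$. So the minimizers are characterized by
$B^TD=\Lambda^{-1}P$. This identity is all that we use, and
Theorem~\ref{thm:upper} holds for every minimizer.

\subsection{MMV Case}
For $D=K\otimes I_d$ we have $P=K^+K\otimes I_d$. Both the weight and the
flatness are therefore computed from $K$ alone. If $K\in\R^{m\times n}$ is a
unit-norm tight frame, then $K^+K=\frac mnK^TK$, and $D$ is
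$(\frac mn,\frac mn\mu(K))$-flat, where $\mu(K)$ is the usual coherence. If $K$
is Gaussian with $m=\lfloor\tau n\rfloor$, its row space is uniformly
distributed. Concentration of $\|K^+Kv\|^2$ for fixed $v$ and polarization then
give flatness with $\mu=O(\sqrt{\log n/n})$, with probability tending to one.

\subsection{Circular Matrix Case}
Let $K$ be a real circulant matrix whose kernel has discrete Fourier transform
with support $\Omega\subset\mathbb Z_n$. Then
\[
(K^+K)_{jl}=\frac1n\sum_{\omega\in\Omega}e^{2\pi\mathrm i\,\omega(j-l)/n},
\]
whatever the non-zero Fourier coefficients are. Let $n\equiv1\pmod4$ be prime
and let $\Omega$ be the set of non-zero squares. The diagonal entries equal
$(n-1)/(2n)$, and by the quadratic Gauss sum the others equal
$(-1\pm\sqrt n)/(2n)$. So $K\otimes I_d$ is $(\frac12,n^{-1/2})$-flat. Here
\eqref{eq:welch} implies $s<(1+\sqrt n)/2$, while Theorem~\ref{thm:upper} applies
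for large $n$ to every density $p<1-1/\sqrt2=0.2928\ldots$

\section{Conclusion}
For flat dictionaries and long blocks, Analytical LBISTA converges linearly
without false positives whenever $m/n>2p-p^2$, and no tied network is stable
below this curve. The result is an average-case statement. It does not replace
the worst-case theorem of \cite{HJM} in the range \eqref{eq:welch}, and our
constants are too large to certify small instances. It remains open whether
untied weights, or summable thresholds in the noiseless case, can pass the curve
without false positives, and what the threshold is for blocks of unequal
leverage.

\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
\subsection{Constants and Tools}
With $\Theta<1$ from \eqref{eq:Theta}, put
\begin{gather*}
p_1=\frac{p+\tau}2,\qquad
t_1=\Big(\sqrt{\tau(1-p_1)}-\sqrt{p_1(1-\tau)}\Big)^2,\qquad
\lambda=\frac{t_1}8\Big(1-\frac p{p_1}\Big),\\
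\rho=1-\frac{\lambda^2(1-p)(1-\Theta)}{48},\qquad
\delta=\frac14\Big(1-\sqrt{\frac{1+\Theta}2}\Big),\qquad
C_0=2+\frac4\lambda,\qquad C_1=\frac3{\lambda\delta}.
\end{gather*}
Note that $C_1\ge2C_0$ and $\rho\ge1-\lambda/2$. The letter $C$ denotes constants
that depend only on $p$ and $\tau$, and not on $C_2$. We choose $C_2$ last. By
\eqref{eq:hyp}, a large $C_2$ makes $d$ and $N$ large and $\mu$ small.

Write $\alpha_k=\alpha^{(k)}$. Then $\alpha_0\ge M$ and
$\rho\alpha_k\le\alpha_{k+1}\le\alpha_k$. Hence, by induction, for $c\ge0$,
\begin{equation}\label{eq:rec}
s_0\le\frac{2c}\lambda\alpha_0,\quad s_{k+1}\le(1-\lambda)s_k+c\,\alpha_k
\qquad\Longrightarrow\qquad s_k\le\frac{2c}\lambda\alpha_k .
\end{equation}
The same holds with $\min\{r_0,\alpha_k\}$ in place of $\alpha_k$, for any
$r_0>0$. Let $R=\operatorname{diag}(r_iI_d)$ and $u=(u_i)_i$, so that $x^*=Ru$.
Let $Q=I-P$, let $\Pi_i$ be the projector onto block $i$, and put
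$\Pi=\sum_{i\in\bS}\Pi_i$. We use four known results.

\begin{enumerate}
\item[(T1)] \cite[Theorem~4.2]{PMT} Let the symmetric matrix $X$ be a bounded
function of independent variables $r_1,\dots,r_n$. Let $X^{(i)}$ be obtained by
resampling $r_i$, and put $V=\frac12\sum_i\E[(X-X^{(i)})^2\mid r]$. Then
$\E\tr(X-\E X)^{2J}\le(4J-2)^J\,\E\tr V^J$ for integers $J\ge1$.
\item[(T2)] \cite[Theorem~1.3]{Tropp} If $Y_i$ are independent centered symmetric
$n'\times n'$ matrices with $Y_i^2\preceq A_i^2$ for fixed symmetric $A_i$, then
$\Prob(\lambda_{\max}(\sum Y_i)\ge t)\le n'\exp(-t^2/(8\|\sum A_i^2\|))$.
\item[(T3)] \cite[Chapters~4 and~5]{BGL} The Poincar\'e and logarithmic Sobolev
inequalities of the sphere tensorize. So a real Lipschitz function $F$ of $u$
satisfies $\operatorname{Var}F\le\E\|\nabla F\|^2/(d-1)$ and
$\Prob(F\ge\E F+t)\le\exp(-(d-1)t^2/(2\Lip(F)^2))$.
\item[(T4)] \cite[Section~3.6]{VDN} Let $\chi$ and $\fr p$ be free projections
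for a faithful tracial state $\varphi$, with traces $p'$ and $\tau$. With
$t_\pm=(\sqrt{\tau(1-p')}\pm\sqrt{p'(1-\tau)})^2$,
\[
\varphi\big((z-\chi\fr p\chi)^{-1}\big)
=\frac{z+p'+\tau-2+\sqrt{(z-t_-)(z-t_+)}}{2z(z-1)},
\]
where the root behaves like $z$ at infinity.
\end{enumerate}
For $0<p'\le p_1$ the function in (T4) has no singularity below $t_-\ge t_1$
except at $z=0$. There it equals
$\frac{1-p'}z-\frac{p'(1-p')}{\tau-p'}+O(z)$. Thus $\fr t=\chi\fr p\chi$ is
invertible on the range of $\chi$, and
\begin{equation}\label{eq:free}
t_1\chi\le\fr t\le\chi,\qquad
\varphi(\fr t^{-1}-\chi)=\frac{p'(1-\tau)}{\tau-p'} .
\end{equation}

\subsection{The Free Model}
Let $(\mathcal M,\varphi)$ be a von Neumann algebra with a faithful normal
tracial state. Suppose that it contains $L^\infty(\nu)$, on which $\varphi$ is
the integral $\nu(\cdot)$, and a projection $\fr p$ of trace $\tau$ that is free
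from $L^\infty(\nu)$. The free product provides such a space. Put
$\fr q=1-\fr p$, and let $\cE$ be the trace-preserving conditional expectation
onto $L^\infty(\nu)$. We write
\[
|\fr x|=\cE(\fr x\fr x^*)^{1/2}\in L^\infty(\nu),\qquad
\langle\fr x,\fr y\rangle=\varphi(\fr x\fr y^*),\qquad
\|\fr x\|_2^2=\langle\fr x,\fr x\rangle=\nu(|\fr x|^2).
\]
The value $|\fr x|(r)$ plays the role of the norm of a block with amplitude $r$.
All functions are real and Borel, and relations between them hold
$\nu$-almost everywhere. They therefore hold almost surely at $r_1,\dots,r_n$.

A \emph{monomial of degree $l$} is a product
$\fr w=f_0\fr qf_1\cdots\fr qf_l$ with functions $|f_i|\le1$. Part (iii) of the
next lemma is a quantitative and blockwise form of asymptotic freeness for flat
matrices, a phenomenon known from \cite{AF,Kunisky}.

\begin{lemma}\label{lem:words}
For any law $\nu$ and any monomial $\fr w$ of degree $l\ge1$:
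\begin{enumerate}
\item[(i)] $\cE(\fr w)$ is a polynomial in $f_0,\dots,f_l$ with real constant
coefficients.
\item[(ii)] $|(\fr w-\cE\fr w)g|\le5^l\nu(g^2)^{1/2}$ for every bounded function
$g$.
\item[(iii)] With probability at least $1-4^lN^{-20}$, the matrix
$W=f_0(R)Q\cdots Qf_l(R)$ satisfies
$\max_j\|W[j,j]-\cE(\fr w)(r_j)I_d\|\le\mu(C^l\log N)^l$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\fr h=\fr p-\tau$, so that $\fr h^2=\tau(1-\tau)+(1-2\tau)\fr h$. A
\emph{word} of length $t\ge0$ is a product $g_0\fr hg_1\cdots\fr hg_t$ with
$\nu(g_i)=0$ for $0<i<t$. Its weight is $\prod_i\sup|g_i|$. By freeness, $\cE$
vanishes on words of positive length. We have
\begin{equation}\label{eq:reduce}
\fr hg\fr h=\fr h(g-\nu(g))\fr h+\nu(g)(1-2\tau)\fr h+\nu(g)\tau(1-\tau).
\end{equation}
So left multiplication by $\fr q=1-\tau-\fr h$ turns a word into at most four
words and multiplies the total weight by at most five. Hence $\fr w$ is a sum of
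at most $4^l$ words of total weight at most $5^l$, whose functions are
polynomials in the $f_i$. The words of length zero add up to $\cE(\fr w)$. This
proves (i). For a word $\fr v$ of length $t\ge1$, repeated use of
\eqref{eq:reduce} gives
\[
|\fr vg|^2=g_0^2\,(\tau(1-\tau))^t\,\nu(g_1^2)\cdots\nu(g_{t-1}^2)\,\nu(g_t^2g^2).
\]
The triangle inequality for $|\cdot|$ now proves (ii).

The matrix $H=P-\tau I$ also satisfies \eqref{eq:reduce}, so $W$ has the same
expansion. For (iii) it thus suffices to bound the blocks of
$V=Hg_1(R)H\cdots g_{t-1}(R)H$, with centered $|g_i|\le1$. Note that
$\|V\|\le1$. Put $J=\lceil10\log N\rceil$. Let $\mu_t$ be the supremum of the
$L^{2J}$-norm of $\max_{j,k}\|V[j,k]\|$ over all such products with at most $t$
factors $H$. Flatness gives $\mu_1\le\mu$.

Let $t\ge2$. Let $Y$ be the largest block norm among the proper consecutive
subproducts of $V$ that begin and end with $H$, so that
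$\|Y\|_{L^{2J}}\le t^2\mu_{t-1}$. Resampling $r_i$ changes each $g_a(R)$ by a
multiple of $\Pi_i$ of norm at most two. Multiplying out gives
\begin{equation}\label{eq:resample}
\Delta_i:=(V^{(i)}-V)[j,k]
=\sum_{\emptyset\ne T\subset\{1,\dots,t-1\}}V_T'[j,i]\,Z_{T,i}\,V_T''[i,k],
\qquad\|Z_{T,i}\|\le2^t,
\end{equation}
where $V'_T$ and $V''_T$ are such subproducts and do not depend on $i$. Since
$\sum_iV'_T[j,i]V'_T[j,i]^T\preceq I$, we get
$\sum_i\Delta_i\Delta_i^T\preceq16^tY^2I$. In the same way
$\sum_i\Delta_i^T\Delta_i\preceq16^tY^2I$. By (T1), applied to the symmetric
dilation of $V[j,k]$, the $L^{2J}$-norm of $\|V[j,k]-\E V[j,k]\|$ is at most
$2\sqrt J\,(2d)^{1/(2J)}4^t\|Y\|_{L^{2J}}$.

For the mean, write $V=Hg_1(R)U$. Since $g_1(r_i)$ is centered and independent of
$U^{(i)}$,
\[
\E V[j,k]=\E\sum_iH[j,i]\,g_1(r_i)\,(U-U^{(i)})[i,k].
\]
Insert \eqref{eq:resample} for $U$. For each $T$, the sum over $i$ is the $[j,k]$
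block of $HZU_T''$. Here $Z$ is block diagonal with blocks
$-g_1(r_i)U_T'[i,i]Z_{T,i}$, which have norm at most $2^tY$. Thus
$\|\E V[j,k]\|\le4^t\E Y$.

Taking the maximum over $j,k$ costs a factor $n^{1/J}$, and
$(2dn^2)^{1/(2J)}\le C$. So $\mu_t\le C^t\sqrt{\log N}\,\mu_{t-1}$, and hence
$\mu_l\le\mu(C^l\log N)^l$. By Markov's inequality, $\max_{j,k}\|V[j,k]\|$
exceeds $e\mu_l$ with probability at most $e^{-2J}\le N^{-20}$. A union bound
over the words proves (iii).
\end{proof}

Lemma~\ref{lem:words} alone does not exclude a few small eigenvalues of
$P$ restricted to $\bS$. We remove them by thinning a slightly larger support.

\begin{lemma}\label{lem:cond}
If $C_2$ is large enough, then $\|\Pi Q\Pi\|\le1-2\lambda$ with probability at
least $1-N^{-10}$.
\end{lemma}

\begin{proof}
Let $\bS'$ contain each index independently with probability $p_1$, and let
$\Pi'$ be its projector. We generate $\bS$ by keeping each element of $\bS'$
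independently with probability $\nu((0,M])/p_1\le1-2\varsigma$, where
$\varsigma=(1-p/p_1)/2$.

Let $X=\Pi'Q\Pi'$, and let $V$ be its spectral projector for the interval
$(1-t_1/2,1]$. Then $V\preceq(1-t_1/2)^{-l}X^l$. Apply
Lemma~\ref{lem:words}(iii) to $X^l$, for the Bernoulli law with parameter $p_1$
and $l=\lceil6t_1^{-1}\log\log N\rceil$. By \eqref{eq:free} and \eqref{eq:hyp},
with probability at least $1-N^{-15}$,
\[
\max_i\|V[i,i]\|\le(1-t_1/2)^{-l}\big((1-t_1)^l+\mu(C^l\log N)^l\big)
\le(\log N)^{-2}.
\]
Fix such a set $\bS'$. The matrices $A_i=V\Pi_iV$, $i\in\bS'$, are positive
semidefinite, have norm $\|V[i,i]\|$ and sum to $V$. So
$\|\sum A_i^2\|\le(\log N)^{-2}$. By (T2), the matrix
$V\Pi V=\sum_{i\in\bS}A_i$ has norm at most $1-\varsigma$, except with
probability $nd\exp(-\varsigma^2(\log N)^2/8)\le N^{-15}$. In that case every
unit vector $v=\Pi v$ has $\|Vv\|^2\le1-\varsigma$, and
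\[
v^TQv=v^TXv\le1-\tfrac{t_1}2\big(1-\|Vv\|^2\big)
\le1-\tfrac{t_1\varsigma}2=1-2\lambda.\qedhere
\]
\end{proof}

\subsection{The Network in the Free Model}
We work in the closed real algebra generated by $\fr p$ and the real functions.
On it $\cE$ is real-valued, by Lemma~\ref{lem:words}(i). Define
\[
\eta_\alpha(\fr x)=\Big(1-\frac\alpha{\max\{\alpha,|\fr x|\}}\Big)\fr x .
\]
At almost every point, $\cE(\fr x\fr x^*)$, $\cE(\fr x\fr y^*)$ and
$\cE(\fr y\fr y^*)$ are the inner products of two Euclidean vectors. Left
multiplication by functions rescales these vectors. So the usual properties of
block soft thresholding hold pointwise, and hence after integration. Namely,
$\eta_\alpha$ and $\mathrm{id}-\eta_\alpha$ are nonexpansive,
$|\eta_\alpha\fr x-\fr x|\le\alpha$,
$|\eta_\alpha\fr x-\eta_{\alpha'}\fr x|\le|\alpha-\alpha'|$, and
\begin{equation}\label{eq:firm}
\big\langle\eta_\alpha\fr x-\eta_\alpha\fr y,\
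(\fr x-\eta_\alpha\fr x)-(\fr y-\eta_\alpha\fr y)\big\rangle\ge0 .
\end{equation}

Let $\phi$ be a function with values in $[0,M]$, let $\chi$ be the indicator of
$\{\phi>0\}$, and assume $p'=\nu(\chi)\le p$. We define the error $\fr e_k$ and
the interference $\fr f_k$ of the network restricted to the support by
\begin{equation}\label{eq:limit}
\fr e_0=-\phi,\qquad\fr f_k=\fr q\fr e_k,\qquad
\fr e_{k+1}=\eta_{\alpha_k}(\phi+\chi\fr f_k)-\phi .
\end{equation}

\begin{lemma}\label{lem:energy}
On $\{\phi=0\}$ we have $|\fr f_k|\le(1-4\delta)\alpha_k$ for all $k$.
\end{lemma}

\begin{proof}
We may assume $p'>0$. The element $\fr f_k$ is a polynomial in $\fr q$ and in
functions that vanish on $\{\phi=0\}$, namely $\phi$, $\chi$ and the earlier
shrinkage factors. By Lemma~\ref{lem:words}(i), $|\fr f_k|^2$ is constant on this
set. Its value there is $\|(1-\chi)\fr f_k\|_2^2/(1-p')$.

Put $\fr t=\chi\fr p\chi$, $\fr s=\fr t^{-1}-\chi\ge0$ and
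$\fr w=\fr t\fr e_k$. Since $\fr e_k=\chi\fr e_k$, we have
\[
\chi\fr f_k=\fr e_k-\fr w,\qquad \fr e_k=\fr w+\fr s\fr w,\qquad
\|(1-\chi)\fr f_k\|_2^2=\langle(\fr t-\fr t^2)\fr e_k,\fr e_k\rangle
=\langle\fr s\fr w,\fr w\rangle .
\]
By \eqref{eq:free}, $\|\chi\fr q\chi\|\le1-\lambda$. With
$\fr d_k=\fr e_{k+1}-\fr e_k$ this gives
\[
\|\fr e_{k+1}\|_2\le(1-\lambda)\|\fr e_k\|_2+\alpha_k,\qquad
\|\fr d_{k+1}\|_2\le(1-\lambda)\|\fr d_k\|_2+(1-\rho)\alpha_k .
\]
Also $\fr d_0=0$, because
$|\phi+\chi\fr f_0|=|\chi\fr p\phi|\le M\le\alpha_0$. So \eqref{eq:rec} yields
$\|\fr e_k\|_2\le2\alpha_k/\lambda$ and
$\|\fr d_k\|_2\le2(1-\rho)\alpha_k/\lambda$.

Apply \eqref{eq:firm} to $\fr x=\phi+\chi\fr f_k$ and $\fr y=\phi$. With
$g=\eta_{\alpha_k}(\phi)-\phi=-\min\{\phi,\alpha_k\}$, it reads
$\langle\fr e_k-g+\fr d_k,\,g-\fr w-\fr d_k\rangle\ge0$. Hence
\[
\langle\fr e_k-g,\,g-\fr w\rangle
\ge-\|\fr d_k\|_2\,\|\fr e_k+\fr w-2g\|_2
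\ge-\frac{12(1-\rho)}{\lambda^2}\alpha_k^2 .
\]
On the other hand,
\[
\langle\fr e_k-g,\,g-\fr w\rangle
=\langle\fr s\fr w,\,g-\fr w\rangle-\|g-\fr w\|_2^2
\le\tfrac12\langle\fr sg,g\rangle-\tfrac12\langle\fr s\fr w,\fr w\rangle,
\]
and $\langle\fr sg,g\rangle=\varphi(\fr sg^2)\le\alpha_k^2\varphi(\fr s)$. By
\eqref{eq:free} and the choice of $\rho$ and $\delta$,
\[
\frac{\langle\fr s\fr w,\fr w\rangle}{(1-p')\alpha_k^2}
\le\frac{p'(1-\tau)}{(\tau-p')(1-p')}+\frac{24(1-\rho)}{\lambda^2(1-p')}
\le\Theta+\frac{1-\Theta}2=(1-4\delta)^2.\qedhere
\]
\end{proof}

From now on $\phi(r)=r$. We bound the interference on the active blocks by a
cavity argument, in which a set of amplitudes is removed from the signal.

\begin{lemma}\label{lem:cavity}
For all $k$ we have
$|\fr f_k|(r)\le(1-4\delta)\alpha_k+\frac4\lambda\min\{r,\alpha_k\}$.
\end{lemma}

\begin{proof}
For $r=0$ this is Lemma~\ref{lem:energy}. Let $E\subset(0,r_0]$ be a Borel set,
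and let $\fr e'_k,\fr f'_k$ solve \eqref{eq:limit} for $\phi'=\phi(1-1_E)$. Then
\[
\eta_{\alpha_k}(\phi+\chi\fr f_k')-\phi
=\fr e'_{k+1}+1_E\big(\eta_{\alpha_k}(\phi+\fr f'_k)-\phi\big).
\]
On $E$, Lemma~\ref{lem:energy} gives $|\fr f'_k|\le(1-4\delta)\alpha_k$. So the
last term is pointwise at most $2\alpha_k$. It is also at most $r_0$, because
$\eta_{\alpha_k}(\fr f_k')$ vanishes on $E$ and $\mathrm{id}-\eta_{\alpha_k}$ is
nonexpansive. Therefore
\[
\|\fr e_{k+1}-\fr e'_{k+1}\|_2\le(1-\lambda)\|\fr e_k-\fr e'_k\|_2
+2\min\{r_0,\alpha_k\}\,\nu(E)^{1/2},
\]
and $\|\fr e_0-\fr e_0'\|_2\le\min\{r_0,\alpha_0\}\nu(E)^{1/2}$. By
\eqref{eq:rec},
\[
\|1_E\fr f_k\|_2\le\|1_E\fr f'_k\|_2+\|\fr e_k-\fr e'_k\|_2
\le\Big((1-4\delta)\alpha_k+\frac4\lambda\min\{r_0,\alpha_k\}\Big)\nu(E)^{1/2}.
\]
As $E$ is arbitrary, the bracket bounds $|\fr f_k|$ on $(0,r_0]$. Now let $r_0$
run through the positive rationals.
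\end{proof}

Put $\zeta_k=|\phi+\fr f_k|$ and $c_k(r)=\max\{\alpha_k,r/C_0\}$.
Lemma~\ref{lem:cavity} gives
$r\le\zeta_k+(C_0-1)\alpha_k\le C_0\max\{\alpha_k,\zeta_k\}$. So we can write
\[
\fr e_{k+1}=a_k\fr f_k-b_k,\qquad
a_k=\chi\Big(1-\frac{\alpha_k}{\max\{c_k,\zeta_k\}}\Big),\qquad
b_k=(1-a_k)\phi\le C_0\alpha_k .
\]
With $b_{-1}=\phi$ and $\alpha_{-1}=\alpha_0$, iteration gives
\begin{equation}\label{eq:series}
\fr f_k=-\sum_{t=-1}^{k-1}\fr x_{k,t}b_t,\qquad
\fr x_{k,t}=\fr q\,a_{k-1}\fr q\cdots a_{t+1}\fr q\,\chi,
\end{equation}
where $\fr x_{k,t}$ is a monomial of degree $k-t$.

The next function measures how close an amplitude is to the threshold:
\[
\omega_k(r)=\min\{1,\,2C_0M\rho^k/r\}\quad\text{if }r>\delta M\rho^k/C_0,
\qquad\omega_k(r)=0\quad\text{otherwise}.
\]
For fixed $r$ it vanishes at first, then equals one for a bounded number of
layers, and then decays geometrically. So there is $T_0=T_0(p,\tau)$ with
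\begin{equation}\label{eq:T}
\sum_{k\ge0}\omega_k(r)\le T_0\ \text{ for all }r,\qquad\text{and hence}\qquad
\sum_{k\ge0}\nu(\omega_k)\le T_0 .
\end{equation}
Each of the conditions (a) and (b) implies, for $k<L$,
\begin{equation}\label{eq:ab}
\alpha_k/c_k(r)\le\omega_k(r)+C_0C_1/C_2\qquad
\text{if }r>\delta\alpha_k/C_0 .
\end{equation}
Indeed, $\alpha_k/c_k(r)=\min\{1,C_0\alpha_k/r\}$. In case (a) we have
$\alpha_k\le2M\rho^k$, and in case (b) we have $\|B\|\sigma/r\le1/C_2$.

\subsection{Comparison with the Finite Network}
We use two small constants $\kappa,\xi>0$. They are fixed in Step~4, first
$\kappa$ and then $\xi$, and $C_2$ is chosen after both. The constants $C$ do not
depend on them. We may assume $d^{-1/2}\le\xi$ and $C_0C_1/C_2\le\kappa$.

\medskip\noindent\textbf{Step 1: Good amplitudes.}
Put $A=I-\tau B^TD$. Then
$\|A-Q\|=\|(I-\tau\Lambda^{-1})P\|\le2\mu/\tau\le\lambda$. On the event of
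Lemma~\ref{lem:cond} we have $\|\Pi A\Pi\|\le1-\lambda$ and $\|A\|\le2$.

Let $X_{k,t}$ and $\Phi_k$ be the matrices obtained from $\fr x_{k,t}$ and
$\fr f_k$ in \eqref{eq:series} by replacing $\fr q$ by $A$ and each function $f$
by $f(R)$. Since $a_t=a_t\chi$ and $0\le a_t\le1$, with
$\theta=((1-\lambda)/\rho)^{1/2}<1$ we have
\begin{equation}\label{eq:decay}
\alpha_t\|X_{k,t}\|+\alpha_t\|\fr x_{k,t}\|\le C\theta^{2(k-t)}\alpha_k .
\end{equation}
We claim that with probability at least $1-N^{-9}$ the following bounds hold in
addition, for all $j$, all $k<L$ and all $0\le t<k$:
\begin{gather}
\|\Phi_k[j,j]-\cE(\fr f_k)(r_j)I_d\|\le\xi^2\alpha_k,\qquad
\|(\Phi_k\Phi_k^T)[j,j]-|\fr f_k|^2(r_j)I_d\|\le\xi^2\alpha_k^2,
\label{eq:local}\\
\frac{\alpha_t}{\alpha_k}
\Big(\frac1d\sum_{i\ne j}\|X_{k,t}[j,i]\|_F^2\,\omega_t(r_i)^2\Big)^{1/2}
\le\theta^{k-t}h_t,\qquad h_t:=\kappa+C_\kappa\,\nu(\omega_t).
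\label{eq:deloc}
\end{gather}
Here $C_\kappa$ depends only on $p$, $\tau$ and $\kappa$.

For monomials of bounded degree, the error in Lemma~\ref{lem:words}(iii) tends to
zero as $C_2\to\infty$, uniformly in $N$. So does the error caused by replacing
$Q$ by $A$ or $A^T$. We write $o(1)$ for such errors. To prove \eqref{eq:local},
expand both sides by \eqref{eq:series}. By \eqref{eq:decay}, the terms with some
$k-t>l$ contribute at most $C\theta^{2l}\alpha_k$ and $C\theta^{2l}\alpha_k^2$,
respectively. Choose $l=l(\xi)$ with $C\theta^{2l}\le\xi^2/2$, and apply
Lemma~\ref{lem:words}(iii) to the remaining terms, with the functions
$b_t/(C_0\alpha_t)$.

By \eqref{eq:decay}, the left side of \eqref{eq:deloc} is at most
$\kappa\theta^{k-t}$ once $k-t$ exceeds some $l(\kappa)$. Let $k-t\le l(\kappa)$
and drop the indices. The expression in parentheses is the normalized trace of
$(X\omega(R)^2X^T)[j,j]-\omega(r_j)^2X[j,j]X[j,j]^T$. By
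Lemma~\ref{lem:words}(iii) and (ii), it is within $o(1)$ of the value at $r_j$ of
\[
\cE(\fr x\omega^2\fr x^*)-\omega^2(\cE\fr x)^2=|(\fr x-\cE\fr x)\omega|^2
\le25^{l(\kappa)}\nu(\omega).
\]
So the left side of \eqref{eq:deloc}, divided by $\theta^{k-t}$, is at most
$(5/(\rho\theta))^{l(\kappa)}\nu(\omega)^{1/2}+o(1)$. The inequality between the
arithmetic and geometric means gives \eqref{eq:deloc}. We used a bounded number
of monomials of bounded degree per layer, so a union bound proves the claim.

We now fix such amplitudes. Expectations, $L^2$-norms and Lipschitz constants
below refer to $u$, with the Euclidean distance of $\R^{nd}$.

\medskip\noindent\textbf{Step 2: An auxiliary iteration.}
Write $c_{k,i}=c_k(r_i)$. Define $e_0=-Ru$, $f_k=Ae_k$, $z_k=Ru+f_k$ and
\[
e_{k+1}[i]=f_k[i]-\frac{\alpha_k\,z_k[i]}{\max\{c_{k,i},\|z_k[i]\|\}}
\quad(i\in\bS),\qquad e_{k+1}[i]=0\quad(i\notin\bS).
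\]
With $\alpha_k$ in place of $c_{k,i}$, this would be the error of the noiseless
network restricted to $\bS$. All these vectors are odd functions of $u$.

The subtracted term is $\alpha_k/c_{k,i}\le1$ times the projection of $z_k[i]$
onto the ball of radius $c_{k,i}$. So $e_{k+1}[i]$ is nonexpansive as a function
of $f_k[i]$. As a function of $u_i$ it has Lipschitz constant at most
$\alpha_kr_i/c_{k,i}\le C_0\alpha_k$. Hence
$\Lip(e_{k+1})\le(1-\lambda)\Lip(e_k)+C_0\alpha_k$, and \eqref{eq:rec} gives
$\Lip(f_k)\le C\alpha_k$. Put
\[
v_k[i]=\frac{z_k[i]}{c_{k,i}},\qquad
\psi_{k,i}=\frac{\chi(r_i)\alpha_k}{\max\{1,\zeta_k(r_i)/c_{k,i}\}}
-\frac{\chi(r_i)\alpha_k}{\max\{1,\|v_k[i]\|\}},\qquad
w_k[i]=\psi_{k,i}v_k[i].
\]
Then $v_k$ is odd with $\Lip(v_k)\le C$, and the vector $\psi_k\in\R^n$ is even
with $\Lip(\psi_k)\le C\alpha_k$. By construction
$e_{k+1}=a_k(R)f_k-b_k(R)u+w_k$, so that
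\begin{equation}\label{eq:duhamel}
f_k-\Phi_ku=\sum_{t=0}^{k-1}X_{k,t}w_t .
\end{equation}

Let $X$ be a fixed matrix. The function $(Xw_t)[j]$ is odd, and hence centered.
Almost everywhere its Jacobian is
\[
\sum_i\psi_{t,i}X[j,i]\,\nabla v_t[i]
+\sum_iX[j,i]v_t[i]\,(\nabla\psi_{t,i})^T .
\]
The operator norms of $\nabla v_t$ and $\nabla\psi_t$ are bounded by the
Lipschitz constants. So the squared Frobenius norms of the two sums are at most
$C\sum_i\psi_{t,i}^2\|X[j,i]\|_F^2$ and $C\alpha_t^2\sum_i\|X[j,i]v_t[i]\|^2$.
As $v_t$ is centered, (T3) gives
$\E\|X[j,i]v_t[i]\|^2\le C\|X[j,i]\|_F^2/d$. Moreover
$\sum_i\|X[j,i]\|_F^2\le d\|X\|^2$. Applying (T3) to each coordinate of
$(Xw_t)[j]$, we obtain
\begin{equation}\label{eq:poincare}
\|(Xw_t)[j]\|_{L^2}\le
C\Big(\frac1d\sum_i\|X[j,i]\|_F^2\,\|\psi_{t,i}\|_{L^2}^2\Big)^{1/2}
+C\xi\alpha_t\|X\| .
\end{equation}

\medskip\noindent\textbf{Step 3: The error in the shrinkage factors.}
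Define
\[
\beta_{k,i}=\alpha_k^{-1}\|(f_k-\Phi_ku)[i]\|_{L^2},\qquad
\beta_k=\max_i\beta_{k,i}.
\]
Since $\E uu^T=I/d$, the bounds \eqref{eq:local} give
\begin{equation}\label{eq:mean}
\|f_k[i]\|_{L^2}\le|\fr f_k|(r_i)+(\xi+\beta_{k,i})\alpha_k .
\end{equation}
As $\zeta_k^2=\phi^2+2\phi\,\cE(\fr f_k)+|\fr f_k|^2$, they also show that
$\E\|r_iu_i+(\Phi_ku)[i]\|^2$ differs from $\zeta_k(r_i)^2$ by at most
$C\xi^2c_{k,i}^2$. By (T3), the standard deviation of $\|v_k[i]\|$ is at most
$C\xi$. So the $L^2$-distance of $\|v_k[i]\|$ from the number
$\zeta_k(r_i)/c_{k,i}$ is at most $C\xi+\beta_{k,i}\alpha_k/c_{k,i}$. The same
bound holds for $\|\psi_{k,i}\|_{L^2}/\alpha_k$, because
$s\mapsto1/\max\{1,s\}$ is $1$-Lipschitz.

Suppose now that $r_i\le\delta\alpha_k/C_0$ and $\xi+\beta_k\le\delta$. Then
$c_{k,i}=\alpha_k$, and Lemma~\ref{lem:cavity} gives
$r_i+|\fr f_k|(r_i)\le(1-3\delta)\alpha_k$. Thus $\zeta_k(r_i)\le c_{k,i}$, and
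$\E\|v_k[i]\|\le1$ by \eqref{eq:mean}. It follows that
$|\psi_{k,i}|\le\alpha_k(\|v_k[i]\|-\E\|v_k[i]\|)_+$, which has $L^2$-norm at
most $C\xi\alpha_k$. For larger $r_i$ we use \eqref{eq:ab}. Together, for all
$i$,
\begin{equation}\label{eq:psi}
\|\psi_{k,i}\|_{L^2}\le
\alpha_k\big(C\xi+(\omega_k(r_i)+\kappa)\beta_{k,i}\big)
\qquad\text{if }\xi+\beta_k\le\delta .
\end{equation}

\medskip\noindent\textbf{Step 4: A bound that is uniform in the depth.}
We show that $\xi+\beta_k\le\delta$ for all $k<L$. Suppose that this holds for
all $k<k_0$, where $k_0<L$, and let $k\le k_0$. Insert \eqref{eq:psi} and
\eqref{eq:poincare} into \eqref{eq:duhamel}. Use \eqref{eq:deloc} for the terms
that contain $\omega_t(r_i)$ with $i\ne j$, and \eqref{eq:decay} for all others.
This gives
\[
\beta_{k,j}\le C\xi+C\sum_{t=0}^{k-1}\theta^{k-t}\omega_t(r_j)\beta_{t,j}+CU_k,
\qquad U_k:=\sum_{t=0}^{k-1}\theta^{k-t}h_t\beta_t .
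\]
Fix $j$ and multiply by $\theta^{-k}$. The sequence $\theta^{-k}(\xi+U_k)$ is
non-decreasing. So the discrete Gronwall inequality and \eqref{eq:T} give
$\beta_{k,j}\le Ce^{CT_0}(\xi+U_k)$. Hence there is $C_3=C_3(p,\tau)$ with
\[
\beta_k\le C_3\bar U_k,\qquad\bar U_k:=\max\{\xi,U_k\}.
\]
Choose $\kappa=(1-\theta)/C_3$. Then
\[
U_{k+1}=\theta(U_k+h_k\beta_k)\le(\theta+C_3h_k)\bar U_k
=\big(1+C_3C_\kappa\nu(\omega_k)\big)\bar U_k .
\]
The same bound holds for $\bar U_{k+1}$, and $\bar U_0=\xi$. By \eqref{eq:T},
$\beta_{k_0}\le C_3\exp(C_3C_\kappa T_0)\,\xi$. Choose $\xi$ so small that this
gives $\xi+\beta_{k_0}\le\delta$. Neither choice depends on $k_0$, and the
induction is complete.

\medskip\noindent\textbf{Step 5: Return to the network.}
The function $\|f_k[i]\|$ is $C\alpha_k$-Lipschitz. By (T3) and \eqref{eq:hyp},
it exceeds its mean by $\delta\alpha_k$ with probability at most $N^{-4}$. By
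\eqref{eq:mean}, Step~4 and Lemma~\ref{lem:cavity}, with total probability at
least $1-N^{-2}$ we have, for all $k<L$,
\begin{equation}\label{eq:final}
\|f_k[i]\|\le(1-2\delta)\alpha_k\quad(i\notin\bS),\qquad
\|f_k[i]\|\le(C_0-1-2\delta)\alpha_k\quad(i\in\bS).
\end{equation}
This event does not involve $\epsilon$. On it,
$r_i\le C_0\max\{\alpha_k,\|z_k[i]\|\}$. So $c_{k,i}$ may be replaced by
$\alpha_k$ in the definition of $e_{k+1}$, and
$x^*+e_{k+1}=\Pi\eta_{\alpha_k}(z_k)$.

Let $\|\epsilon\|\le\sigma$ and put $g_k=x^{(k)}-x^*-e_k$. Then $g_0=0$, and
\eqref{eq:net} reads
\[
x^{(k+1)}=\eta_{\alpha_k}\big(z_k+Ag_k+\tau B^T\epsilon\big).
\]
Assume that $g_k=\Pi g_k$ and $\|g_k\|\le\|B\|\sigma/\lambda$. Then
$\|Ag_k+\tau B^T\epsilon\|\le3\|B\|\sigma/\lambda\le\delta\alpha_k$. By
\eqref{eq:final}, all blocks of $x^{(k+1)}$ outside $\bS$ vanish. As
$\eta_{\alpha_k}$ is nonexpansive on each block,
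\[
\|g_{k+1}\|\le\|\Pi(Ag_k+\tau B^T\epsilon)\|
\le(1-\lambda)\|g_k\|+\|B\|\sigma\le\|B\|\sigma/\lambda .
\]
This proves \eqref{eq:nofp} by induction. Finally,
\[
\|x^{(k+1)}[i]-x^*[i]\|\le\|f_k[i]\|+\delta\alpha_k+\alpha_k
\le C_0\alpha_k\le C_1\alpha_{k+1}.
\]
The case $k=0$ of \eqref{eq:err} is trivial, so the proof is complete. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We may enlarge $\tau$ and assume $\tau\ge p$. Since $\tau-p<p(1-p)$, we can fix
$\xi\in(0,1)$ with
\begin{equation}\label{eq:xi}
(1+2\xi)(\tau-p+4\xi)<p(1-p).
\end{equation}
Put $c=\xi^4/10$. In this appendix $P$ denotes the orthogonal projector onto the
range $\mathcal R$ of $B^TD$, so that $\tr P\le\tau nd$. Index sets as subscripts
denote restrictions to the corresponding blocks. Put
\[
G=(P_{\bS\bS}+\xi I)^{-1},\qquad Z=\tfrac1n\,u_\bS^TGu_\bS .
\]
The mean of $Z$ is a regularized form of the inverse moment of a random
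subframe, whose minimization is discussed in \cite{HZG}.

\medskip\noindent\textbf{Step 1: $Z>1+\xi$ with high probability.}
Let $\bar Z=\E Z=\E\tr G/(nd)$. For each $i$ put $T=\bS\setminus\{i\}$ and
\[
\Sigma_i=P[i,i]-P_{iT}(P_{TT}+\xi I)^{-1}P_{Ti}\succeq0 .
\]
This matrix is independent of the event $\{i\in\bS\}$. On that event the Schur
complement formula gives $G[i,i]=(\Sigma_i+\xi I)^{-1}$. By Jensen's inequality,
\[
\bar Z=\frac p{nd}\sum_i\E\tr(\Sigma_i+\xi I)^{-1}\ge\frac p{\bar\Sigma+\xi},
\qquad\bar\Sigma:=\frac1{nd}\sum_i\E\tr\Sigma_i .
\]
We have $P^2=P$, and $t+\frac{t-t^2}{t+\xi}\ge1-\frac\xi{t+\xi}$ for $t\ge0$.
Therefore
\[
\sum_{i\notin\bS}\tr\Sigma_i
=\tr P-\tr P_{\bS\bS}-\tr\big(G(P_{\bS\bS}-P_{\bS\bS}^2)\big)
\le\tau nd-|\bS|d+\xi\tr G .
\]
Taking expectations gives $(1-p)\bar\Sigma\le\tau-p+\xi\bar Z$. Hence
$p(1-p)\le\bar Z\big(\tau-p+\xi(1+\bar Z)\big)$, and \eqref{eq:xi} forces
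$\bar Z>1+2\xi$.

Given $\bS$, the terms $u_i^TG[i,j]u_j$ with $i\le j$ are uncorrelated. They lie
in $[0,1/\xi]$ for $i=j$, and they have variance $\|G[i,j]\|_F^2/d^2$ for $i<j$.
So the conditional variance of $nZ$ is at most $3n/\xi^2$. The conditional mean
is $\tr G/d$. By interlacing, it changes by at most $1/\xi$ when one index is
added to $\bS$. By the Efron--Stein inequality its variance is at most
$n/\xi^2$. Chebyshev's inequality now gives
$\Prob(Z\le1+\xi)\le4/(n\xi^4)\le1/(cn)$.

\medskip\noindent\textbf{Step 2: Accurate iterates force $Z\le1+\xi$.}
Let $g=Gu_\bS$, extended by zeros. Then $\|Pg\|^2+\xi\|g\|^2=nZ$. For
$w\in\mathcal R$ we have
$nZ=\langle Pg,w\rangle+\langle g_\bS,u_\bS-w_\bS\rangle$, and the
Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cert}
nZ\le\|w\|^2+\xi^{-1}\|w_\bS-u_\bS\|^2 .
\end{equation}
Put $\bar\alpha=\sum_{t=k}^{L-1}\alpha^{(t)}$, and suppose that
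$\|x^{(t)}-x^*\|<c\sqrt n\min\{M,\bar\alpha\}$ for $k\le t\le L$. In particular
$\bar\alpha>0$. Each layer has the form
\[
x^{(t+1)}=x^{(t)}-\gamma^{(t)}B^TD(x^{(t)}-x^*)-\alpha^{(t)}v_t ,
\]
where $\|v_t[i]\|\le1$, and $v_t[i]$ is the direction of $x^{(t+1)}[i]$ whenever
that block is non-zero. For $i\in\bS$ it follows that
$\|v_t[i]-u_i\|\le2\|x^{(t+1)}[i]-x^*[i]\|/M$, which also holds if the block is
zero. Summing over the layers shows that
\[
w=\frac1{\bar\alpha}\Big(x^{(L)}-x^{(k)}+\sum_{t=k}^{L-1}\alpha^{(t)}v_t\Big)
\]
lies in $\mathcal R$. It satisfies $\|w\|\le(1+2c)\sqrt n$ and
$\|w_\bS-u_\bS\|\le4c\sqrt n$. By \eqref{eq:cert},
$Z\le(1+2c)^2+16c^2/\xi\le1+\xi$. This is impossible on the event of Step~1,
which does not depend on $k$, $L$, the step sizes or the thresholds. \qed

\end{document}
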